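# Long-Distance Quantum Transport on a Sinusoidal Conveyor Belt with Bounded Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stefanatos and Li found the minimum time for frictionless transport over a distance $d$ in a harmonic trap whose speed is at most $V$. It equals $d/V+O(1)$. We determine, up to a factor $(\log d)^{1/4}$, how far this can be improved when the harmonic well is replaced by a sinusoidal conveyor belt and $V$ is at least the recoil velocity. The position of the belt remains the only control. Any fixed finite-dimensional space of states can then be moved from one well to another, with any fixed positive error, in time $O(d^{3/4}(\log d)^{1/4})$. Conversely, for every $V$, any protocol that delivers a fixed state with a fixed positive probability needs time at least $cd^{3/4}$ for large $d$. The lower bound follows from a sum rule for the minors of the propagator.

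## I. Introduction

Moving a trapped particle without heating it is a basic operation of quantum technology, and its minimum duration is a natural question for optimal control. Stefanatos and Li [1] answered this question for a harmonic trap whose velocity is bounded by $V$. Their bang-bang control covers a distance $d$ in a time that exceeds $d/V$ by a bounded amount. Since the trap itself must arrive at the destination, no single well can do better than $d/V$.

The device that motivates the velocity bound in [1] is a conveyor belt, a moving chain of wells [2], [3]. On a belt, the particle need not end in the well in which it started, so $d/V$ is no longer an evident limit.

Fast transport on sinusoidal belts has been studied with shaped trajectories [4], with shortcuts to adiabaticity [5], and with numerical optimal control and experiments [6]. In these works the particle accompanies its well, which takes time at least $d/V$ under a velocity bound. In the other direction, the bounded force gives a lower bound of order $d^{1/2}$, as discussed in [6]. A velocity bound improves this to $d^{2/3}$, because the energy can then grow at most linearly in time. Much slower energy growth is known on the torus for potentials with bounded time derivatives of all orders [7], but a velocity bound controls only the first derivative. To our knowledge, no exponent between $2/3$ and $1$ has been excluded.

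In this article we show that the exponent is $3/4$ when $V$ is at least the recoil velocity. For a fixed finite-dimensional space of states and a fixed error tolerance in $(0,1)$, the minimum time for transport between wells a large distance $d$ apart satisfies
$$
c\,d^{3/4}\le T(d)\le C\,d^{3/4}(\log d)^{1/4}.
$$
The lower bound holds for every $V$. The restriction in the upper bound is mild: the optical belt of [3] reaches 10 m/s, while its recoil velocity is a few mm/s.

The exponent has a simple explanation. Shaking the belt at frequency $\omega$ with amplitude $V/\omega$ creates a sideband lattice that travels at speed $\omega$ and has depth of order $1/\omega$. Zener tunneling limits the acceleration in a shallow lattice to about the square of its depth. The speed can therefore grow like $t^{1/3}$, and the distance like $t^{4/3}$. We have to show that this mechanism can deliver a state intact, and that no other mechanism is substantially faster.

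Several ingredients come from earlier work. The lower bound adapts the trace identities of Zakharov and Faddeev [8], which Deift and Killip used as inequalities [9]. Denisov applied related analyticity arguments to the growth of Sobolev norms for almost every value of a parameter [10]. Minors of a propagator are treated as fermionic survival amplitudes in [11]. The construction draws on Bloch oscillations in accelerated lattices [12], [13], chirped ladder climbing [14], lattice shaking [15], exponential adiabatic estimates [16], and the Lie-algebraic approach to ensemble control [17].

Section II formulates the problem. Section III proves the lower bound, and Section IV constructs the fast protocol.

## II. Optimal Control Formulation of Transport on a Belt

We choose units in which $\hbar$ and the mass equal one and the belt has period $2\pi$. The wavefunction $\psi(t)\in L^2(\mathbb R)$ obeys
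$$
i\partial_t\psi=H_{s(t)}\psi,\qquad H_s=\frac{p^2}{2}-2w\cos(x-s),\qquad p=-i\partial_x, \tag{1}
$$
where $w>0$ is fixed. Expanding the cosine about a minimum gives the model of [1], with trap frequency $\sqrt{2w}$. The recoil velocity is $1/2$ in these units.

A path $s$ is *admissible* if it is Lipschitz, $s(0)=0$, and $u=\dot s$ satisfies $|u|\le V$. Its propagator is denoted by $U_s(t)$. An admissible path on $[0,T]$ is a *loop* if $s(T)=0$.

Fix a subspace $\mathcal E\subset L^2(\mathbb R)$ of finite dimension $k\ge1$ and a tolerance $0<\epsilon<1$. For example, $\mathcal E$ may be spanned by the Wannier functions of the first $k$ bands at one well, which play the role of the first $k$ oscillator levels.

**Problem 1.** For $d\in2\pi\mathbb N$, find the infimum $T(d)$ of the times $T$ for which there are an admissible path with $s(T)\in2\pi\mathbb Z$ and a number $\lambda$ with $|\lambda|=1$ such that
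$$
\|U_s(T)\psi-\lambda\,\psi(\cdot-d)\|\le\epsilon\|\psi\|\qquad\text{for all }\psi\in\mathcal E. \tag{2}
$$

Thus one control must preserve both the populations and the relative phases of an unknown superposition, up to the error $\epsilon$.

We will use the Bloch decomposition. Let $\hat\psi$ be the unitary Fourier transform. The *fiber* of $\psi$ at quasimomentum $q\in[-\frac12,\frac12)$ is the sequence $\psi_q=(\hat\psi(q+n))_{n\in\mathbb Z}$. Equation (1) does not couple different fibers. Write $e_n$ for the standard basis of $\ell^2(\mathbb Z)$, and let $Se_n=e_{n+1}$, so that $S$ represents $e^{ix}$. Then $H_0$ acts in the fiber $q$ as $h_w(q)$, where
$$
h_g(r)=\tfrac12(n+r)^2-g(S+S^*),\qquad h_g(r-1)=Sh_g(r)S^*. \tag{3}
$$

## III. Lower Bound on the Transport Time

We use the following case of the canonical factorization of bounded analytic functions [18, Ch. II]. Its hypotheses exclude a singular inner factor, both on the real line and at infinity.

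**Theorem 1 (Canonical factorization).** *Let $a$ be entire, with $|a|\le1$ in the lower half-plane and $|a(-iy)|\to1$ as $y\to+\infty$. Let $x_j-iy_j$, $y_j>0$, be its zeros in that half-plane, repeated according to multiplicity. Then for $y>0$,*
$$
\log\frac1{|a(-iy)|}=\frac1\pi\int_{\mathbb R}\frac{y}{y^2+q^2}\log\frac1{|a(q)|}\,dq+\frac12\sum_j\log\frac{x_j^2+(y+y_j)^2}{x_j^2+(y-y_j)^2}.
$$

Let $f:\mathbb R\to\mathbb C$ be Lipschitz and vanish outside $[0,\ell]$, with $|f|\le M$. Let $U$ be the propagator over $[0,\ell]$ of
$$
\tfrac12p^2+f(t)e^{ix}+\overline{f(t)}\,e^{-ix}.
$$
We write $U(p+j,p)$, $j\in\mathbb Z$, for the matrix element between the momenta $p$ and $p+j$ of one fiber. The energy estimate says that the second moment of the momentum grows at most linearly in time. The next lemma gives the same growth for the third moment, after integration over the initial momentum.

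**Lemma 1 (Sum rule).** *Under these assumptions,*
$$
\int_{\mathbb R}\sum_{j\in\mathbb Z}|j|^3|U(p+j,p)|^2\,dp\le48\pi\big(\|\dot f\|_2^2+23M^4\ell\big)+4\pi M^2\ell. \tag{4}
$$

*Proof.* Define the upward flux through the momentum $q\in\mathbb R$ by
$$
\Phi(q)=\sum_{m,n\in\{1/2,\,3/2,\dots\}}|U(q+n,q-m)|^2 .
$$
We will show that
$$
\int\Phi\,dq\le2\pi\|f\|_2^2,\qquad \int q^2\Phi\,dq\le2\pi\big(\|\dot f\|_2^2+23M^4\ell\big). \tag{5}
$$
These bounds suffice. A transition from $p$ to $p+j$, $j\ge1$, contributes to $\Phi$ at $q=p+\frac12,\dots,p+j-\frac12$. Since $q^2+\frac1{12}=\int_{q-1/2}^{q+1/2}v^2\,dv$,
$$
\int\big(q^2+\tfrac1{12}\big)\Phi\,dq=\int\sum_{j\ge1}|U(p+j,p)|^2\Big(\int_p^{p+j}v^2\,dv\Big)dp .
$$
The inner integral is at least $j^3/12$. The reflection $x\mapsto-x$ exchanges $f$ and $\bar f$, so the same bound holds for $j<0$. Adding the two bounds gives (4).

*Step 1: a minor of the propagator.* Label the momenta $q+n$ by $n\in\mathbb Z+\frac12$. Up to a scalar, the Hamiltonian is $n^2/2+qn+fS+\bar fS^*$. Truncate it to $|n|<L$, where $L\ge2$ is an integer. The Dyson series in $f$ shows that each matrix element of the propagator converges as $L\to\infty$. By Fatou's lemma, it is enough to prove (5) for the truncated system.

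Pass to the $L$-th exterior power of this $2L$-dimensional system, and let $\Omega$ be the wedge product of the negative sites. Let $\mathcal K,\mathcal N,B$ be the additive extensions of $n^2/2,\,n,\,S$ to the exterior power. Subtract constants so that $\mathcal K\Omega=\mathcal N\Omega=0$.

The eigenvalues of $\mathcal N$ are nonnegative integers, and $B$ raises them by one. The eigenspaces for $0$ and $1$ are spanned by $\Omega$ and $\Omega_1=B\Omega$. In $\Omega_1$ one particle has moved from $-\frac12$ to $\frac12$. Hence $\mathcal K\Omega_1=0$ and $\|B\Omega_1\|=\sqrt2$.

For $z\in\mathbb C$, solve
$$
i\dot\xi=\mathcal H\xi,\qquad \mathcal H=\mathcal K+z\mathcal N+fB+\bar fB^*,\qquad \xi(0)=\Omega,
$$
and put $a(z)=\langle\Omega,\xi(\ell)\rangle$. This function is entire. Since $\mathcal N\ge0$, it satisfies $|a|\le1$ for $\operatorname{Im}z\le0$.

For real $q$, split the one-particle propagator into blocks according to the sign of $n$. Then $|a(q)|=|\det U_{--}|$, and unitarity gives
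$$
|a(q)|^2=\det(1-U_{+-}^*U_{+-})\le e^{-\Phi(q)}. \tag{6}
$$

*Step 2: the minor far from the real axis.* Let $\operatorname{Im}z=-y$ with $y\ge4M$. As long as $\xi_0=\langle\Omega,\xi\rangle$ is nonzero, write
$$
\xi=\xi_0(\Omega+\eta),\qquad \eta=\eta_1\Omega_1+\eta_2,
$$
where $\eta_2$ lies in the spectral subspace $\mathcal N\ge2$. With $Q$ the projection onto $\Omega^\perp$, we have
$$
i\dot\xi_0=\bar f\eta_1\xi_0,\qquad i\dot\eta=Q\mathcal H\eta+f\Omega_1-\bar f\eta_1\eta .
$$
The Hermitian part of $\mathcal H$ does not affect norms, so
$$
\tfrac{d}{dt}\|\eta\|\le-y\|\eta\|+M+M\|\eta\|^2 .
$$
It follows that $\|\eta\|\le2M/y\le\frac12$ throughout, and $\xi_0$ never vanishes. In particular, the zeros of $a$ in Theorem 1 satisfy $y_j<4M$.

In the same way,
$$
\tfrac{d}{dt}\|\eta_2\|\le-2y\|\eta_2\|+M|\eta_1|\big(\sqrt2+\|\eta_2\|\big),
$$
which gives $\|\eta_2\|\le2M^2/y^2$. Therefore
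$$
|i\dot\eta_1-z\eta_1-f|\le\sqrt2M\|\eta_2\|+M|\eta_1|^2\le7M^3/y^2 .
$$

Now take $z=-iy$. Solve the last relation for $\eta_1$ and substitute into $a=\exp(-i\int\bar f\eta_1\,dt)$. This yields
$$
\left|\log\frac1{|a(-iy)|}-\frac12\iint e^{-y|t-t'|}\,\overline{f(t)}f(t')\,dt\,dt'\right|\le\frac{7M^4\ell}{y^3}.
$$
Convolution with $\frac12e^{-y|t|}$ has Fourier multiplier $y/(y^2+\omega^2)$. By Plancherel's theorem, the function $J(y)=-y\log|a(-iy)|$ thus satisfies
$$
\lim_{y\to\infty}J(y)=\|f\|_2^2,\qquad y^2\big(\|f\|_2^2-J(y)\big)\le\|\dot f\|_2^2+7M^4\ell. \tag{7}
$$

*Step 3: return to the real axis.* Put $d\mu=-\pi^{-1}\log|a(q)|\,dq$. By (7), Theorem 1 applies, and
$$
J(y)=\int\frac{y^2}{y^2+q^2}\,d\mu+\sum_j\frac y2\log\frac{x_j^2+(y+y_j)^2}{x_j^2+(y-y_j)^2}.
$$
The $j$-th term is nonnegative and tends to $2y_j$. Fatou's lemma gives
$$
\mu(\mathbb R)+\sum_j2y_j\le\|f\|_2^2. \tag{8}
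$$
For $y\ge8M$, the $j$-th term is at most
$$
y\log\frac{y+y_j}{y-y_j}\le2y_j\Big(1+\frac{16M^2}{y^2}\Big).
$$
Together with (8), this implies
$$
y^2\big(\|f\|_2^2-J(y)\big)\ge\int\frac{y^2q^2}{y^2+q^2}\,d\mu-16M^2\|f\|_2^2 .
$$
Letting $y\to\infty$ and using (7), we obtain $\int q^2d\mu\le\|\dot f\|_2^2+23M^4\ell$. Finally, (6) says that $\Phi\,dq\le2\pi\,d\mu$. This proves (5). ∎

**Theorem 2 (Speed limit).** *Let $w,V>0$, let $\psi_0\in L^2(\mathbb R)$ be normalized, and let $\varrho>0$. There is a constant $C=C(w,V,\psi_0,\varrho)$ such that, for every admissible path and every $t\ge0$,*
$$
\big\|\mathbf 1_{\{|x|>C(1+t)^{4/3}\}}\,U_s(t)\psi_0\big\|\le\varrho. \tag{9}
$$
*Consequently, $T(d)\ge cd^{3/4}$ for all large $d$, where $c=c(w,V,\mathcal E,\epsilon)>0$.*

*Proof.* On $[0,t]$, equation (1) corresponds to $f=-we^{-is}$, for which $|f|=w$ and $|\dot f|\le wV$. Extend $f$ linearly to zero on $[-1,0]$ and on $[t,t+1]$. Let $U$ be the propagator over $[-1,t+1]$. The right side of (4) is then at most $C(1+t)$.

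The propagator $U_{\rm in}$ over $[-1,0]$ does not depend on the path. Choose $\chi$ with $\hat\chi\in C_c^\infty$ and $\|U_{\rm in}\chi-\psi_0\|\le\varrho/2$. If $\hat\chi$ is supported in $[-R,R]$, each fiber of $\chi$ has at most $2R+1$ nonzero entries. By the Cauchy–Schwarz inequality, unitarity and Lemma 1,
$$
\int|p|^3|\widehat{U\chi}(p)|^2dp\le(2R+1)\|\hat\chi\|_\infty^2\int_{-R}^R\sum_j|p+j|^3|U(p+j,p)|^2dp\le C(1+t).
$$
Hölder's inequality gives $\|pU\chi\|\le C(1+t)^{1/3}$.

Along the solution, the Heisenberg equations imply
$$
\Big|\frac d{dt}\|p\psi\|\Big|\le2w\|\psi\|,\qquad \Big|\frac d{dt}\|x\psi\|\Big|\le\|p\psi\| .
$$
The first inequality removes the final ramp, so $\|pU_s(t)U_{\rm in}\chi\|\le C(1+t)^{1/3}$ for every $t$. The second then gives $\|xU_s(t)U_{\rm in}\chi\|\le C(1+t)^{4/3}$. Chebyshev's inequality proves (9).

If (2) holds for a unit vector $\psi_0\in\mathcal E$ and $d$ is large, then $\|\mathbf 1_{\{x>d/2\}}U_s(T)\psi_0\|>(1-\epsilon)/2$. Applying (9) with $\varrho=(1-\epsilon)/2$ gives $d/2\le C(1+T)^{4/3}$. ∎

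The proof uses only that $f$ is bounded and Lipschitz. The same limit therefore holds if the depth may also be varied within a bounded range at a bounded rate. It also holds when the particle is allowed to arrive heated.

## IV. A Nearly Time-Optimal Solution

The protocol loads the state onto sideband lattices, accelerates and decelerates them, and unloads the state. Loading and unloading will take a time independent of $d$, so a qualitative controllability result suffices for them.

Let $\mathcal G$ be the group of unitary operators that commute with translation by $2\pi$. Its elements are the measurable families $(G_q)$ of unitary operators on the fibers. We give $\mathcal G$ the strong operator topology, in which multiplication is continuous.

We will use Trotter's formula [19, Thm. VIII.31]. If $A$ and $B$ are self-adjoint and $A+B$ is essentially self-adjoint on the intersection of their domains, then $(e^{itA/n}e^{itB/n})^n\to e^{it(A+B)}$ strongly.

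**Proposition 1 (Simultaneous control of all quasimomenta).** *If $V\ge\frac12$, the propagators of loops, multiplied by global phases, are dense in $\mathcal G$.*

*Proof.* Let $\mathcal S$ be their closure. It is a semigroup, and it contains $e^{-itH_0}$ for $t\ge0$.

*Step 1: reversing the drift.* In the frame of the belt, the fiber Hamiltonian is $h_w(q-u)-u^2/2$. The last term contributes only a global phase.

The operator $h_w(r)$ has compact resolvent. Its eigenvalues are simple, since two square-summable solutions of its three-term recurrence have zero Wronskian. The eigenvalues $E_m(r)$ are therefore analytic and 1-periodic, and they have real normalized eigenvectors $\varphi_m(r)$ that are analytic on $\mathbb R$. Put $\bar E_m=\int_0^1E_m(r)\,dr$.

Fix $t_0>0$ and a smooth even probability density $\rho$ supported in $(-\frac12,\frac12)$. For large $\Lambda$, let $u$ run from $0$ to $\frac12$, then to $-\frac12$, and back to $0$, with
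$$
|dt/du|=\Lambda-\tfrac12t_0\rho(u).
$$
The velocity interval is covered twice, and evenness makes the path a loop.

Let $r=q-u$, and let $R_m$ be the reduced resolvent of $h_w(r)$ at $E_m(r)$. On each of the three legs, the vector $e^{-i\int E_m dt}(\varphi_m+i\dot rR_m\varphi_m')$ solves the fiber equation up to $O(\Lambda^{-2})$. The legs last $O(\Lambda)$. Up to an error $O(1/\Lambda)$, the loop thus multiplies $\varphi_m(q)$ by
$$
\exp\Big(-2i\Lambda\bar E_m+it_0\int\rho(u)E_m(q-u)\,du\Big).
$$
By Dirichlet's approximation theorem and a diagonal argument, there is a sequence $\Lambda\to\infty$ along which $e^{-2i\Lambda\bar E_m}\to1$ for every $m$. Take this limit, and then let $\rho$ concentrate at zero. Dominated convergence in $q$ shows that $e^{it_0H_0}\in\mathcal S$.

*Step 2: separating the kinetic and potential terms.* By translation, loops based at any position $\sigma$ approximate $e^{itH_\sigma}$ for all real $t$.

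Move the belt from $0$ to $\sigma$ at full speed in $n$ steps, each of duration $\Delta=|\sigma|/(nV)$. After each step, apply $e^{i\Delta H_s}$ at the position $s$ just reached. By Duhamel's formula, a corrected step differs from the identity by at most $2wV\Delta^2$ in norm. The total error is $O(1/n)$. So the belt can be moved to $\sigma$, and likewise back, with a propagator arbitrarily close to the identity. Hence $e^{itH_\sigma}\in\mathcal S$ for all real $t$ and $\sigma$.

Since
$$
H_0+H_\pi=p^2,\qquad H_{\sigma+\pi}-H_\sigma=4w\cos(x-\sigma),
$$
Trotter's formula puts $e^{itp^2/2}$ and $e^{it\cos(x-\sigma)}$ in $\mathcal S$ for all real $t$ and $\sigma$.

*Step 3: addressing the fibers.* Let $\mathcal L$ be the set of bounded self-adjoint operators $A$ with $e^{itA}\in\mathcal S$ for all real $t$. It is a real vector space, closed under bounded strong limits and under conjugation by $e^{itp^2/2}$. We have
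$$
e^{itp^2/2}e^{ix}e^{-itp^2/2}=e^{ix}e^{it(p+1/2)}.
$$
Therefore $\mathcal L$ contains $e^{ix}b(p)+\bar b(p)e^{-ix}$ whenever $b$ is a finite linear combination of the functions $e^{itp}$. Taking Fejér means of periodizations extends this to all bounded measurable $b$.

Choose $b$ to be a complex multiple of the indicator of $n+I$, where $I\subset[-\frac12,\frac12)$ is measurable. The resulting operator rotates $e_n$ and $e_{n+1}$ for $q\in I$ and leaves everything else fixed. Such rotations generate every family $(G_q)$ that takes finitely many values in $\bigcup_L SU(2L+1)$, where $SU(2L+1)$ acts on the sites $|n|\le L$. This union is strongly dense in the unitary group of $\ell^2(\mathbb Z)$, which is separable and metrizable. These families are thus dense in $\mathcal G$, and $\mathcal S=\mathcal G$. ∎

We next describe motion in a shallow, uniformly accelerated lattice. For $r\in\mathbb C$, define the weighted norm $\|\xi\|_r=\|(1+|n+\operatorname{Re}r|)^6\xi\|$.

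**Lemma 2 (Adiabatic following in a shallow lattice).** *There are absolute constants $c,C,g_0>0$ with the following property. Let $0<g\le g_0$, and let $\alpha$ be real with $0<|\alpha|\le cg^2$. Then there are smooth functions $v:\mathbb R\to\ell^2(\mathbb Z)$ and $\tilde E:\mathbb R\to\mathbb C$ such that*
$$
v(r-1)=Sv(r),\qquad \tilde E(r-1)=\tilde E(r),\qquad 1\le\|v(r)\|\le\|v(r)\|_r\le C, \tag{10}
$$
$$
\big\|(h_g(r)-\tilde E(r))v(r)-i\alpha v'(r)\big\|_r\le Ce^{-cg^2/|\alpha|}, \tag{11}
$$
*and, for every $0<\delta<\frac12$,*
$$
\|v(r)-e_0\|\le Cg/\delta\qquad\text{if }|r|\le\tfrac12-\delta. \tag{12}
$$

*Proof.* For real $r$, let $E(r)$ be the lowest eigenvalue of $h=h_g(r)$, and let $\varphi(r)$ be its positive normalized eigenvector.

We first show that the gap above $E$ is at least $g$. By symmetry, assume $-\frac12\le r\le0$. The two lowest diagonal entries differ by $\Delta=r+\frac12$, so the gap is at least $\Delta-4g$. This suffices when $\Delta\ge5g$. When $\Delta<5g$, the other diagonal entries are higher by at least $\frac12$. The two lowest eigenvalues then agree up to $O(g^2)$ with those of the corresponding $2\times2$ block, which differ by at least $2g$.

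For real $r_0$, the norm $\|\xi\|_{r_0}$ is uniformly equivalent to $\|(h_g(r_0)+1)^3\xi\|$. On the annulus $g/4\le|z-E(r_0)|\le g/2$, the resolvent $(h_g(r_0)-z)^{-1}$ is therefore $O(1/g)$ in this norm. The same is true after multiplication by $n+r_0$. Since
$$
h_g(r_0+i\sigma)-h_g(r_0)=i\sigma(n+r_0)-\sigma^2/2,
$$
the Neumann series and the Riesz projection continue $E$ and $\varphi$ analytically to the strip $|\operatorname{Im}r|\le3b$, where $b$ is a small absolute multiple of $g$.

We use the bilinear form $(\xi,\zeta)=\sum\xi_n\zeta_n$, so that $(\varphi,\varphi)=1$ in the strip. Let $Q=1-(\varphi,\cdot)\varphi$, and let $R=(h-E)^{-1}Q$ be the reduced resolvent. In the weighted norms, the contour formulas and Cauchy's estimate give
$$
\|\varphi\|+\|Q\|\le C,\qquad \|R\|+\|\varphi'\|\le C/g\qquad\text{for }|\operatorname{Im}r|\le2b .
$$

We look for $v=\varphi+\zeta$ with $(\varphi,\zeta)=0$, and set $\tilde E=E+i\alpha(\varphi',\zeta)$. Since $(\varphi,\zeta')=-(\varphi',\zeta)$, the vector in (11) equals
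$$
(h-E)\zeta-i\alpha F(\zeta),\qquad F(\zeta)=\varphi'+Q\zeta'+(\varphi',\zeta)\zeta. \tag{13}
$$
Define $\zeta_0=0$ and $\zeta_{j+1}=i\alpha RF(\zeta_j)$. For an integer $K\ge1$ and $0\le j\le K$, let $\Delta_j$ be the supremum of $\|\zeta_{j+1}-\zeta_j\|_r$ on $|\operatorname{Im}r|\le(2-j/K)b$. As long as the iterates have norm at most one, Cauchy's estimate gives
$$
\Delta_0\le C_1\frac{|\alpha|}{g^2},\qquad \Delta_j\le C_1K\frac{|\alpha|}{g^2}\,\Delta_{j-1},
$$
with an absolute constant $C_1$.

Choose $K=\lfloor g^2/(2C_1|\alpha|)\rfloor$, which is positive if $c$ is small. By induction, $\Delta_j\le2^{-j-1}$ and all the iterates have norm at most one. For $\zeta=\zeta_K$, expression (13) equals $i\alpha[F(\zeta_{K-1})-F(\zeta_K)]$. Its weighted norm on the real line is at most $C2^{-K}$, which proves (11).

The iteration respects the symmetry in (3). For real $r$, the vector $\varphi$ is real and hence orthogonal to $\zeta$. This proves (10).

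Finally, let $|r|\le\frac12-\delta$. The gap is at least $\max(g,\delta-4g)\ge\delta/5$, and Cauchy's estimate gives $\|F(\zeta_{K-1})\|\le C/g$. Thus $\|\zeta_K\|\le C|\alpha|/(g\delta)\le Cg/\delta$. Since $E\le r^2/2$, the eigenvalue equation also gives $\|\varphi-e_0\|\le Cg/\delta$. This proves (12). ∎

We now define the shaking. To carry $k$ states we use $k$ sidebands, with speeds approximately proportional to $b_j=10^{j-1}$, $j=1,\dots,k$. For a large integer $N$, put
$$
\beta=\frac{V}{10^kN},\qquad \tau_N=C_*\frac{N^2\log N}{(wV)^2},\qquad C_*=\frac{4\cdot10^{3k}}{c}, \tag{14}
$$
where $c$ is the constant of Lemma 2.

A *stage of size $N$* has a parameter $\tau\in[\tau_N,100\tau_N]$ and lasts for the time $N\tau$. During the stage, $\nu(t)$ runs linearly from $\nu_0=N$ to $\nu_1=2N$, or from $\nu_0=2N$ to $\nu_1=N$. The belt follows
$$
s(t)=\beta\sum_{l=1}^k\sin\theta_l(t),\qquad \theta_l(0)=0,\qquad \dot\theta_l=\omega_l=b_l\nu-\frac{2w^2}{(b_l\nu)^3}. \tag{15}
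$$
The small correction in $\omega_l$ will compensate for the effect of the static lattice on the group velocity.

In the last unit of time, we multiply $s$ by a factor that decreases linearly to zero. The stage is then a loop with speed at most $2V/9+k\beta\le V$. This cutoff changes the propagator by $O(1/N)$ in norm, so we ignore it in the next proof.

**Lemma 3 (Transport during one stage).** *Fix $w,V>0$, $k\ge1$ and $0<\delta<\frac12$. Let $U$ be the propagator of a stage of sufficiently large size $N$. For each $j$ there is a number $\lambda_j$ with $|\lambda_j|=1$ such that*
$$
\big\|U\big(e^{ib_j\nu_0x}\chi\big)-\lambda_je^{ib_j\nu_1x}\chi\big(\cdot-\theta_j(N\tau)\big)\big\|\le C\,\frac{\log N}{N}\,\|\chi\| \tag{16}
$$
*whenever $\hat\chi$ is supported in $[-\frac12+\delta,\frac12-\delta]$. The constant $C$ depends only on $w,V,k,\delta$.*

*Proof.* The stage lasts $O(N^3\log N)$. By Duhamel's formula, it suffices to construct an approximate solution with residual $O(N^{-4})\|\chi\|$ and the required end values.

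*Step 1: averaging.* Fix $j$, and put
$$
y=x-\theta_j(t),\qquad P=p-b_j\nu(t),\qquad \kappa=2w^2/(b_j\nu)^3 .
$$
Up to a scalar, the Hamiltonian in the coordinate $y$ is
$$
\tfrac12P^2+\kappa P+W,\qquad W=-2w\cos\Big(y+\theta_j-\beta\sum_l\sin\theta_l\Big).
$$
Replace $W$ by its Taylor polynomial of degree three in $\beta$. The error is uniformly $O(N^{-4})$. Writing $\langle\cdot\rangle$ for the average over $\theta\in\mathbb T^k$, we find
$$
\langle W\rangle=-2g\cos y,\qquad g=\tfrac12w\beta+O(\beta^3),
$$
where $g$ is real and constant in time. Set $H_*=P^2/2-2g\cos y$.

In the following operator identities, $O(N^{-m})$ denotes a polynomial in $P$ of degree at most four whose coefficients are trigonometric polynomials in $(y,\theta)$ of bounded degree and size $O(N^{-m})$.

Let $\mathcal D=\sum_l\omega_l\partial_{\theta_l}$. For integers with $0<\max|m_l|\le8$, the sum $\sum m_lb_l$ is a nonzero integer, so $|\sum m_l\omega_l|\ge N/2$. Hence $\mathcal D$ has an inverse of size $O(1/N)$ on mean-zero trigonometric polynomials of degree at most eight in each angle. This covers every use of $\mathcal D^{-1}$ below.

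Let $A=\mathcal D^{-1}(W-\langle W\rangle)=O(N^{-1})$, and write the wavefunction as $e^{-iA}\psi_1$. The explicit time derivative of $A$ is $O(N^{-4})$, because $\partial_\nu A=O(N^{-2})$ and $\dot\nu=O(N^{-2})$. The Hamiltonian for $\psi_1$ is therefore
$$
H_1=H_*+X+Z+\kappa P+O(N^{-4}),\qquad X=-\tfrac12(PA_y+A_yP),\qquad Z=\tfrac12A_y^2 .
$$
Define $Y=1+Y_2+Y_3+Y_4$, where the $Y_m$ have mean zero and solve
$$
\begin{aligned}
i\mathcal DY_2&=X,\\
i\mathcal DY_3&=[H_*,Y_2]+Z-\langle Z\rangle,\\
i\mathcal DY_4&=[H_*,Y_3]+XY_2-\langle XY_2\rangle .
\end{aligned}
$$
Then $Y_m=O(N^{-m})$, and its degree in $P$ is at most $m-1$. Since $\dot P=O(N^{-2})$, the total time derivative of $Y$ is $\dot Y=\mathcal DY+O(N^{-4})$. Substitution gives
$$
H_1Y-i\dot Y-YH_*=\langle Z\rangle+\langle XY_2\rangle+\kappa P+O(N^{-4}). \tag{17}
$$

To evaluate the averages, expand
$$
A=A^0+\beta A^1+O(N^{-3}),\qquad A^0=-\frac{2w}{\omega_j}\sin(y+\theta_j).
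$$
Shifting all the angles by $\pi$ changes the sign of $A^0$ and preserves $A^1$. Thus $\langle A^0_yA^1_y\rangle=0$, and
$$
\langle Z\rangle=w^2/\omega_j^2+O(N^{-4}).
$$
With $L=e^{iy}(2P+1)$, we also have
$$
X=\frac{w}{2\omega_j}\big(e^{i\theta_j}L+e^{-i\theta_j}L^*\big)+O(N^{-2}),\qquad
Y_2=\frac{w}{2\omega_j^2}\big(e^{-i\theta_j}L^*-e^{i\theta_j}L\big)+O(N^{-3}).
$$
Since $LL^*-L^*L=(2P-1)^2-(2P+1)^2=-8P$, it follows that
$$
\langle XY_2\rangle=-\frac{2w^2}{\omega_j^3}P+O(N^{-4})=-\kappa P+O(N^{-4}).
$$
The terms linear in $P$ cancel in (17), leaving
$$
H_1Y-i\dot Y=Y\big(H_*+w^2/\omega_j^2\big)+O(N^{-4}). \tag{18}
$$

*Step 2: the averaged motion.* In the fiber $q$, the operator $H_*$ is $h_g(r(t))$ with $r(t)=q-b_j\nu(t)$. Apply Lemma 2 with $\alpha=\dot r=\mp b_j/\tau$. By (14), $cg^2/|\alpha|\ge4\log N$ for large $N$. So the right side of (11) is at most $CN^{-4}$.

Define $\phi(t)$ by its fibers
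$$
\phi_q(t)=\hat\chi(q)\,\gamma_q(t)\,v(r(t)),\qquad \gamma_q(t)=\exp\Big(-i\int_0^t\tilde E(r(t'))\,dt'\Big).
$$
By (10) and (11), $\frac d{dt}\|\gamma_qv\|\le CN^{-4}\|\gamma_qv\|$. Hence $|\gamma_q|\le C$ throughout the stage, and
$$
\|(1+|P|)^6\phi\|\le C\|\chi\|,\qquad \|(1+|P|)^6(H_*-i\partial_t)\phi\|\le CN^{-4}\|\chi\| .
$$
By (18), the function $e^{-iA}Y\phi$, multiplied by a global phase, is an approximate solution with the required residual. The function $e^{-iA}Y\phi$ differs from $\phi$ by $O(1/N)\|\chi\|$.

During the stage, $r$ traverses exactly $b_jN$ periods of $\tilde E$ at constant speed. Consequently
$$
\gamma_q(N\tau)=\gamma:=\exp\Big(-iN\tau\int_0^1\tilde E(r)\,dr\Big)
$$
does not depend on $q$. This is why the wave packet recovers its shape.

By (10) and (12), $\phi(0)$ and $\phi(N\tau)$ equal $e^{ib_j\nu_0y}\chi(y)$ and $\gamma e^{ib_j\nu_1y}\chi(y)$, respectively, up to $O(1/N)\|\chi\|$. Unitarity of the exact evolution now implies $|\gamma|=1+O(N^{-1}\log N)$. We replace $\gamma$ by $\gamma/|\gamma|$, return to the coordinate $x$, and collect the constant phases in $\lambda_j$. This gives (16). ∎

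**Theorem 3 (Transport faster than the belt).** *Let $w>0$ and $V\ge\frac12$. For every $k$-dimensional subspace $\mathcal E$ and every $0<\epsilon<1$,*
$$
\limsup_{d\to\infty,\ d\in2\pi\mathbb N}\ \frac{T(d)}{d^{3/4}(\log d)^{1/4}}\le\frac{C_k}{\sqrt{wV}},
$$
*where $C_k$ depends only on $k$. This bound is achieved by loops for which $\sup_t|s(t)|$ is bounded independently of $d$.*

*Proof.* Let $\Pi$ be the projection onto the fibers with $|q|\le\frac12-\delta$. Choose $\delta$ so that $\|\psi-\Pi\psi\|\le\epsilon\|\psi\|/4$ on $\mathcal E$. It suffices to transport $\mathcal E'=\Pi\mathcal E$ with error $\epsilon/2$.

Take a large integer $N_0$, an integer $J\ge0$ and a number $\sigma\in[1,100]$, and put $N_1=2^JN_0$. A *trip* consists of accelerating stages of sizes $N_0,2N_0,\dots,N_1$, followed by decelerating stages of the same sizes in reverse order. In each stage we set $\tau=\sigma\tau_N$.

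Let $\mathcal F$ be the space of sums $\sum_je^{ib_jN_0x}\chi_j$, with each $\hat\chi_j$ supported in $[-\frac12+\delta,\frac12-\delta]$. By Lemma 3, a trip acts on $\mathcal F$ approximately as the unitary map
$$
\Gamma:\ \sum_je^{ib_jN_0x}\chi_j\longmapsto\sum_j\lambda_je^{ib_jN_0x}\chi_j(\cdot-D_j).
$$
Here $|\lambda_j|=1$, and $D_j$ is the integral of $\omega_j$ over the trip. The errors (16) sum to $O(N_0^{-1}\log N_0)$, uniformly in $J$ and $\sigma$. Fix $N_0$ so large that the error of a trip on $\mathcal F$ is at most $\epsilon/(4k)$ in operator norm.

The fibers of $\mathcal E'$ have dimension at most $k$. The Gram–Schmidt process, applied in each fiber, gives $G\in\mathcal G$ with $G\mathcal E'\subset\mathcal F$. Let $\Sigma\in\mathcal G$ cyclically permute the sites $b_1N_0,\dots,b_kN_0$ in every fiber.

Under $(\Sigma\Gamma)^k$, each component rides each sideband exactly once. This operator therefore multiplies the fiber $q$ by $\lambda e^{-iDq}$, where $\lambda=\prod_j\lambda_j$ and $D=\sum_jD_j$. If $D=d\in2\pi\mathbb N$, then
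$$
G^{-1}(\Sigma\Gamma)^kG\psi=\lambda\,\psi(\cdot-d),\qquad \psi\in\mathcal E'. \tag{19}
$$

We now replace $G$, $\Sigma$ and $G^{-1}$ by loops, using Proposition 1. We must check that these loops can be chosen independently of $d$. For $G$ this is clear, since it acts on the fixed space $\mathcal E'$.

For the other operators, take an orthonormal basis $\psi^{(i)}$ of $\mathcal E'$ and put $m(q)^2=\sum_i\|\psi^{(i)}_q\|^2$. For a unit vector $\psi\in\mathcal E'$, every vector $\xi$ on which $\Sigma$ or $G^{-1}$ acts in (19) belongs to $\mathcal F$ and satisfies $\|\xi_q\|\le m(q)$. For any $G',G''\in\mathcal G$, it follows that
$$
\|(G'-G'')\xi\|^2\le\sum_{j=1}^k\int m(q)^2\,\big\|(G'_q-G''_q)e_{b_jN_0}\big\|^2dq .
$$
So approximation on $k$ fixed vectors suffices. We may choose the loops once and for all, with total error at most $\epsilon/4$. Let $T_0$ be their total duration. The $k$ trips add at most $\epsilon/4$ to the error, as required.

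It remains to arrange $D=d$ and to estimate the time. We have $D=\sigma d_J$, where
$$
d_J=2\sum_{N=N_0,2N_0,\dots,N_1}\tau_N\int_N^{2N}\sum_j\omega_j\,d\nu .
$$
By (14) and (15), $d_J\ge N_1^2\tau_{N_1}$ and $d_{J+1}/d_J\to16$. Every sufficiently large $d$ thus equals $\sigma d_J$ for some $J$ and some $\sigma\in[1,100]$. The total time satisfies
$$
T-T_0=2k\sigma\sum_NN\tau_N\le400k\,N_1\tau_{N_1}.
$$
Hence
$$
\frac{(T-T_0)^4}{d^3}\le(400k)^4\frac{\tau_{N_1}}{N_1^2}=(400k)^4C_*\frac{\log N_1}{(wV)^2}.
$$
Since $N_1\le d$ for large $d$, the stated bound follows. The path consists of fixed loops and of stages with $|s|\le kV/(10^kN_0)$, so it stays in a fixed bounded interval. ∎

The assumption $V\ge\frac12$ enters only through Proposition 1. A single state $e^{iN_0x}\chi$, with $\chi$ as in Lemma 3 and $N_0$ large enough for the given $\epsilon$, needs no loading. One trip transports it in time $O(d^{3/4}(\log d)^{1/4})$, however small $V$ is. The exponents in Theorem 2 therefore cannot be improved for any $V>0$.

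## V. Conclusion

On a sinusoidal conveyor belt whose maximum speed is at least the recoil velocity, the minimum time for transporting a fixed finite-dimensional space of states with a fixed positive error is $d^{3/4+o(1)}$. The linear growth found in [1] for a harmonic trap thus does not persist once the particle can pass between wells. In fact the belt need not advance at all.

Three questions remain open. The two bounds differ by the factor $(\log d)^{1/4}$, which comes from suppressing Zener losses over many Bloch periods, and we have not decided whether it is necessary. Below the recoil velocity, the upper bound is proved only for special states. Finally, Proposition 1 gives no estimate of the loading time. The result is therefore asymptotic, and we make no claim about the distance at which the new protocol overtakes that of [1].
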